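# How Many Corrections Can a Step-Decay Schedule Make? An $n+\sqrt{2n}$ Law for Typical Schedules under Large Update Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A step-decay schedule with $n$ phases and $K$ updates has $n$ continuous learning rates and $n-1$ free integer phase lengths. We determine how many spectral corrections it can make after a task change. We study gradient descent in a linear model of fixed dimension $p>n\ge2$ as $K\to\infty$, with a simple spectrum of order $1/K$ and steps in a fixed positive interval. For a uniformly random nominal $n$-phase schedule, the largest number of corrections over all scales of task change is exactly $\min\{p,n+q_n\}$, where $q_n=\lceil(\sqrt{8n-7}-1)/2\rceil$. Phase lengths thus add about $\sqrt{2n}$ directions to the $n$ seen by the Jacobian, although a parameter count suggests $n-1$. The added directions vanish below an explicit scale $K^{-s}$, where the choice between retuning and preservation can reverse. The same exponent, which can be fractional, is the sharp rate at which $n$ phases approximate the filter of a random polynomial schedule of sufficient degree. For the worst schedule, the sharp rate is $K^{-2\lceil n/2\rceil}$.

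## 1 Introduction

After a task changes, one can keep the filter produced by a learning-rate schedule or retune the schedule. Anonymous (2027) shows that this choice is governed by the set of output velocities that retuning can attain. With $K$ distinct interior steps and $p$ distinct eigenvalues, this set has dimension $\min(K,p)$. Each learning rate supplies one correction, and $p$ of them reach the best commuting filter. That analysis fixes $K$ and lets every step vary independently. It leaves aside both growing budgets and tied steps.

Long runs often use a few constant phases. With $n$ phases, the Jacobian in the rates has rank $n$. The phase lengths can also be retuned, and for large $K$ they look almost continuous. Treating them as real numbers gives $2n-1$ parameters, as in Gaussian quadrature. This suggests that about $p/2$ rates could do the work of $p$, and raises the question:

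*How far can the count of one correction per learning rate be improved by retuning phase lengths?*

For typical schedules, the improvement is about $\sqrt{2n}$ corrections. The phase lengths offer only about $K^{n-1}$ choices. Successive spectral corrections differ in size by a factor $K$, so using a later one requires controlling all earlier ones more precisely. Making $q$ additional corrections therefore needs more than $K^{q(q-1)/2}$ choices. The main work is to show that this count is achieved.

**Our Contributions.** All results hold for fixed $p>n\ge2$, a simple spectrum of order $1/K$, and $K\to\infty$.

1. **The exact number of corrections.** At a uniformly random $n$-phase schedule, we identify the attainable velocities on both sides of a critical scale $K^{-s}$. The maximal number of corrections is $\min\{p,n+q_n\}$. Reaching every commuting correction takes $p-\sqrt{2p}+O(1)$ phases.
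2. **The typical cost of few phases.** The best $n$-phase approximation to a random polynomial schedule of sufficient degree has filter error of exact order $K^{-s}$ in probability.
3. **The worst-case cost.** Over all schedules, the error has exact order $K^{-2\lceil n/2\rceil}$. A stable phase followed by a short linear decay attains it.

## 2 Related Work

**Retuning and schedule design.** We take the risk comparison, the notion of attainable velocities, and the distance formula for risk from Anonymous (2027). Sonthalia et al. (2024) describe the regularizer induced by a given schedule. Ge et al. (2019) analyze step decay for stochastic least squares, and Li et al. (2026) and Bordelon & Mori (2026) derive optimal schedules in scaling-law models. Our question concerns the whole set of filters that a given number of phases can produce.

**Few distinct values.** Matching power sums with few distinct coordinates is studied through Vandermonde varieties (Arnold, 1986; Kostov, 1989), the degree principle (Timofte, 2003; Riener, 2012), and hyperbolic slices (Riener & Schabert, 2022). The closest approximation result is due to Diakonikolas et al. (2016). They approximate a Poisson binomial law, whose generating function has the form of our residual polynomial, using few distinct parameters. These reductions spend about one distinct value per matched power sum. We determine how many further sums the integer multiplicities can control approximately. Our worst-case proof adapts their extremal argument and the sign-change method for Chebyshev systems (Karlin & Studden, 1966).

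**Transversality.** Our covering proof uses the second-moment method for transversal families (Peres & Solomyak, 1996; Peres & Schlag, 2000). The new input is that the surfaces belonging to different phase lengths form such a family. The triangular exponent has the same origin as the one in Vinogradov's mean value theorem (Bourgain et al., 2016), which we do not use.

## 3 Preliminaries

**Notations.** Fix integers $p>n\ge2$ and a step interval $[a,b]$ with $0<a<b$. Limits are taken as $K\to\infty$. Constants $c,C>0$ do not depend on $K$, and $\asymp$ denotes comparability up to such constants. We write $x\ll y$ for $x/y\to0$. Let $q_n$ be the least positive integer with $q_n(q_n+1)/2\ge n-1$, and set

$$q=\min\{p-n,\,q_n\},\qquad N=n+q,\qquad s=n+\frac{n-1}{q}+\frac{q-1}{2}.\tag{1}$$

**Problem Setup.** A schedule $\alpha\in\mathcal A_K=[a,b]^K$ produces the filter

$$F_\alpha(S)=I-\prod_{k=1}^K(I-\alpha_kS).$$

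Let $\mathcal A_{K,n}$ consist of the schedules with at most $n$ distinct rates. The factors commute, so each can be ordered as a step-decay schedule. A *random $n$-phase schedule* has $n$ independent uniform rates in $[a,b]$. Its lengths are independently uniform among the compositions of $K$ into $n$ positive parts.

The curvature is $S_r=\Lambda_r/K$. Here $\Lambda_r$ is a fixed symmetric $C^2$ path, and $\Lambda_0$ has eigenvalues $0<\tau_1<\dots<\tau_p$. This is the scale at which $K$ steps regularize: at fixed curvature and stable steps, the filter tends to $I$. Equivalently, the curvature is fixed and the steps lie in $[a/K,b/K]$. The task change $r=r_K\ne0$ is deterministic and tends to zero.

**Standing statistical conditions.** Let $\alpha$ be the nominal schedule and $F_0=F_\alpha(S_0)$. The population risk of a linear filter satisfies

$$\mathcal R_r(F)-\mathcal R_r(F_r^\star)=\operatorname{tr}\big((F-F_r^\star)^\top W(F-F_r^\star)\Sigma_r\big),\tag{2}$$

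where $F_r^\star$ is the oracle filter and $\Sigma_r$ is the observation's second moment. We fix $W,\Sigma_0\succ0$ and assume $\Sigma_r\to\Sigma_0$ and $F_r^\star=F_0+rD+o(r)$, uniformly in $\alpha$. The drift $D$ is bounded and may depend on $K$ and $\alpha$. Distances use the norm $\|X\|_0^2=\operatorname{tr}(X^\top WX\Sigma_0)$. For a family $\mathcal A$, define

$$\Delta R_r=\min_{\beta\in\mathcal A}\mathcal R_r(F_\beta(S_r))-\mathcal R_r(F_0),\qquad \mathcal Z=\Big\{\frac{F_\beta(S_r)-F_0}{r}:\beta\in\mathcal A\Big\}.$$

Retuning helps when $\Delta R_r<0$. The elements of $\mathcal Z$ are the velocities. Put $G=\frac{d}{dr}F_\alpha(S_r)|_{r=0}$ and

$$T_d=\{(I-F_0)\Lambda_0P(\Lambda_0):\deg P\le d-1\},\qquad 1\le d\le p.$$

The space $T_d$ has dimension $d$, and $T_p$ consists of all symmetric matrices commuting with $S_0$.

**Definition 1** (Number of corrections)**.** A family *has $d$ corrections* along $(r_K)$ if, for every $M$,

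$$\sup_{\|X\|_0\le M}\big|\operatorname{dist}_0(X,\mathcal Z)-\operatorname{dist}_0(X,G+T_d)\big|\to0\quad\text{in probability.}$$

## 4 Main Results

We first count the corrections at a typical $n$-phase schedule. We then measure how well $n$ phases reproduce other schedules. The setting of Section 3 applies throughout.

### 4.1 Corrections Attainable with $n$ Phases

**Theorem 4.1** (Attainable geometry of $n$ phases)**.** *Let $\alpha$ be a random $n$-phase schedule.*

*(a) Suppose $|r|K^s\to\infty$. Let $1\le d\le p$ satisfy $|r|K^{d-1}\to0$, and suppose that $d=p$ or $|r|K^d\to\infty$. Then both $\mathcal A_{K,n}$ and $\mathcal A_K$ have $d$ corrections.*

*(b) Suppose $|r|K^s\to0$. Then $\mathcal A_{K,n}$ has $n$ corrections.*

*Whenever one of these families has $d$ corrections,*

$$\Delta R_r=r^2\{\Gamma_d+o_p(1)\},\qquad \Gamma_d=\operatorname{dist}_0^2(D,G+T_d)-\|D\|_0^2.\tag{3}$$

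**Discussion of Theorem 4.1.** As the task change shrinks, the number of corrections rises by one at each integer power of $1/K$. In these ranges, $n$ phases match $K$ free steps to leading order. The number reaches $N$ in the window

$$K^{-s}\ll|r|\ll K^{1-N},\tag{4}$$

which is nonempty because $s>N-1$. Below the window it falls directly to $n$. The additional directions come from the lengths: with the length vector frozen, only $n$ corrections are available in (4) (Appendix D.2).

**Corollary 4.1** (Sharp phase threshold)**.** *At a random $n$-phase schedule, $\mathcal A_{K,n}$ has $d$ corrections along some sequence $r_K\to0$ if and only if $d\le N$. In particular, it has all $p$ commuting corrections along some sequence if and only if*

$$\binom{p-n}{2}<n-1.$$

*The least such $n$ is $p-\sqrt{2p}+O(1)$.*

### 4.2 Cost of the Phase Restriction

For any $\alpha\in\mathcal A_K$, let

$$\mathcal E_n(\alpha)=\min_{\beta\in\mathcal A_{K,n}}\|F_\beta(S_0)-F_\alpha(S_0)\|_0.$$

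By (2), $\mathcal E_n(\alpha)^2$ is the excess risk of the best $n$-phase schedule when the oracle is $F_\alpha(S_0)$.

**Theorem 4.2** (Typical cost)**.** *Let $h$ be a random polynomial of fixed degree at least $N-1$. Suppose its coefficient vector has a Lebesgue density and $h([0,1])\subset(a,b)$ almost surely. Set $\alpha_k=h(k/K)$. For every $\delta>0$ there is $C$ such that, for all large $K$,*

$$\Pr\{C^{-1}K^{-s}\le\mathcal E_n(\alpha)\le CK^{-s}\}\ge1-\delta.$$

**Theorem 4.3** (Worst-case cost)**.** *Let $\nu=2\lceil n/2\rceil$. Then $\max_{\alpha\in\mathcal A_K}\mathcal E_n(\alpha)\asymp K^{-\nu}$. This order is attained by the schedule with $K-\nu$ steps at $b$ and one step at each rate $a+i(b-a)/\nu$, $0\le i<\nu$.*

**Discussion of Theorems 4.2 and 4.3.** With real phase lengths, Gaussian quadrature would match $2n-1$ power sums of the steps and give error $O(K^{1-2n})$. Integer lengths typically achieve this rate when $p=n+1$. When $p\ge n+q_n$, their exponent is only $n+\sqrt{2n}+O(1)$. In the worst case it is at most $n+1$, so Theorem 4.2 cannot extend to every schedule.

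### 4.3 Proof Strategy

**Counting sheets.** The filter is determined by $p$ generalized moments of the steps, and the $j$th enters with weight $K^{1-j}$. For each length vector, varying the rates traces an $n$-dimensional *sheet* in the space of the first $N$ moments. The points within filter distance $\epsilon$ of one sheet have volume of order $\prod_{j=n+1}^N\epsilon K^{j-1}$. There are about $K^{n-1}$ sheets, so the volumes sum to order one at $\epsilon=K^{-s}$. This gives the lower bound in Theorem 4.2.

**Controlling overlaps.** Hermite interpolation shows that distinct sheets cross transversally, at an angle comparable to the distance between their normalized length vectors. Above $K^{-s}$, a variance estimate then shows that their neighborhoods cover almost all of the relevant region. Below $K^{-s}$, a first-moment estimate shows that a typical point of one sheet is near no other sheet.

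## 5 Examples

**Exponents.** The table evaluates the results when $p\ge n+q_n$.

| Phases $n$ | 2 | 3 | 4 | 5 | 10 | 50 |
|---|---|---|---|---|---|---|
| Maximal corrections $N$ | 3 | 5 | 6 | 8 | 14 | 60 |
| Parameter count $2n-1$ | 3 | 5 | 7 | 9 | 19 | 99 |
| Typical exponent $s$ | 3 | 9/2 | 6 | 22/3 | 55/4 | 297/5 |
| Worst-case exponent $\nu$ | 2 | 4 | 4 | 6 | 10 | 50 |

For $p=100$, the Jacobian count asks for 100 phases and the parameter count for 51. The threshold in Corollary 4.1 is 87.

**A decision reversal at the critical scale.** Take a random $n$-phase schedule with mean step $\bar\alpha$, and let $\Lambda_r=\Lambda_0+r\Lambda_0^N$. Then $G=\bar\alpha(I-F_0)\Lambda_0^N+O(1/K)$. Let $B$ be the component of $G$ orthogonal to $T_n$. It lies within $o(1)$ of $T_N$, and its norm is bounded below. For $D=B/4$,

$$\Gamma_N=-\tfrac1{16}\|B\|_0^2+o(1),\qquad \Gamma_n=\tfrac12\|B\|_0^2.$$

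With probability tending to one, $n$-phase retuning beats preservation in the window (4) and loses to it when $|r|\ll K^{-s}$.

## 6 Discussion and Conclusion

At a typical schedule, the count of one correction per learning rate improves from $n$ to $\min\{p,n+q_n\}$, and no choice of scale improves it further. Integrality of the phase lengths remains decisive as the budget grows, because the corrections become finer along with the grid of lengths.

The results concern population-optimal retuning of deterministic gradient descent, with $n$ and $p$ fixed. The constants depend on the instance, and the critical scale is very small when $n$ is large. Exceptional nominal schedules may behave differently. Classifying them, and finding good phase lengths without enumeration, remain open.

## Appendix Overview

Appendix A converts filters into moments. Appendix B proves transversality, and Appendix C deduces the covering estimate. Appendix D proves Theorems 4.1 and 4.2 and Corollary 4.1. Appendix E proves Theorem 4.3. Throughout, $K$ is sufficiently large.

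## A Exponents and Moment Coordinates

**Exponents.** By definition, $q(q-1)/2<n-1$. If $N<p$, then $q=q_n$ and $n-1\le q(q+1)/2$. Hence

$$s>N-1,\qquad s\le N\ \text{ if }N<p,\qquad q\le n-1.\tag{A.1}$$

The equality $q=n-1$ occurs only for $(n,q)=(2,1)$ and $(3,2)$. For $\theta>0$, define half-widths

$$\ell_j=\theta K^{n+j-1-s}\quad(1\le j\le q),\qquad\text{so that}\qquad K^{n-1}\prod_{j=1}^q\ell_j=\theta^q.\tag{A.2}$$

They all tend to zero when $\theta\le\log K$.

**Moments.** For $1\le j\le p$, put

$$\rho_j(t)=\prod_{i\le j}\Big(1-\frac{\tau_it}K\Big),\qquad g_j(x)=\int_0^x\frac{t^{j-1}}{\rho_j(t)}\,dt,\qquad \mu_j(\beta)=\frac1K\sum_kg_j(\beta_k).$$

On $[0,b]$ we have $1/2\le\rho_j\le1$. The functions $g_j$ are smooth in $1/K$, including at $K=\infty$, where $g_j(x)=x^j/j$. The polynomials $\rho_dg_j'$, $j\le d$, have degree at most $d-1$ and converge to the monomials. Thus

$$\operatorname{span}\{g_1',\dots,g_d'\}=\{Q/\rho_d:\deg Q\le d-1\},\tag{A.3}$$

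with a uniformly bounded change of basis.

Write $|z|_K=\max_jK^{1-j}|z_j|$ for a vector of any length. Set $\pi_j(\tau)=\tau\prod_{i<j}(\tau-\tau_i)$ and $A_j=(I-F_0)\pi_j(\Lambda_0)$. The eigenvalues of $I-F_0$ lie between positive constants. Hence $A_1,\dots,A_d$ is a uniformly well-conditioned basis of $T_d$.

**Lemma A.1** (Filters and moments)**.** *Let $\Delta\mu=\mu(\beta)-\mu(\alpha)$. Uniformly over $\alpha,\beta\in\mathcal A_K$,*

$$\|F_\beta(S_0)-F_0\|_0\asymp|\Delta\mu|_K.$$

*The velocity of $\beta$ is bounded if and only if $|\Delta\mu|_K=O(|r|)$. In that case it equals*

$$G+\sum_{j=1}^p\frac{K^{1-j}\Delta\mu_j}{r}A_j+O(|r|+1/K).\tag{A.4}$$

*Proof.* The divided difference of $\lambda\mapsto(1-\lambda t)^{-1}$ at $\tau_1/K,\dots,\tau_j/K$ is $t^{j-1}/\rho_j(t)$. Multiply Newton's interpolation formula at $\lambda=\tau_i/K$ by $\lambda$ and integrate in $t$. This gives $-\log(1-\tau_ix/K)=\sum_jK^{-j}\pi_j(\tau_i)g_j(x)$. Summing over the steps,

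$$F_\beta(S_0)-F_0=(I-F_0)\Big(I-\exp\Big\{-\sum_jK^{1-j}\Delta\mu_j\,\pi_j(\Lambda_0)\Big\}\Big).$$

The exponent is bounded, which proves the norm equivalence. The right side also equals $\sum_jK^{1-j}\Delta\mu_jA_j+O(|\Delta\mu|_K^2)$.

On the complex disc $|z|\le2\tau_p$, we have $\prod_k(1-\beta_kz/K)=e^{-\mu_1(\beta)z}+O(1/K)$. Cauchy's formula for matrix functions therefore gives $F_\beta(S_r)=F_\beta(S_0)+rG_\beta+O(r^2)$, with $G_\beta=O(1)$ and $G_\beta-G=O(|\Delta\mu_1|+1/K)$. The remaining claims follow. □

## B Transversality of the Sheets

Let $\mathcal X=\{a\le x_1\le\dots\le x_n\le b\}$. Let $\mathcal W$ be the closed probability simplex in $\mathbb R^n$, and let $\mathcal W_K=\mathcal W\cap K^{-1}\mathbb Z^n$. Up to order, $\mathcal A_{K,n}$ is parameterized by $\mathcal X\times\mathcal W_K$. Write

$$m(x,w)=\Big(\sum_iw_ig_j(x_i)\Big)_{j\le N}=(u,y)\in\mathbb R^n\times\mathbb R^q.$$

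For any schedule $\beta$, we also write $m(\beta)=(\mu_j(\beta))_{j\le N}$. A superscript $\infty$ denotes evaluation at $K=\infty$.

For $x\in[a,b]^n$, define the $q\times n$ matrix $H(x)$ by requiring that

$$e_{j,x}=g_{n+j}'-\sum_{k=1}^nH_{jk}(x)g_k'$$

vanish at $x_1,\dots,x_n$, counted with multiplicity. By (A.3), this is Hermite interpolation of $\rho_ng'_{n+j}$. Hence $H$ is smooth in $(x,1/K)$, and $|e_{j,x}(t)|\le C\prod_i|t-x_i|$ on $[a,b]$.

Call $(x,w)$ *regular* if $a<x_1<\dots<x_n<b$ and all $w_i>0$. At such a point, $\partial u/\partial x$ is invertible by (A.3). Apply the inverse function theorem with parameter $1/K$. It gives a *chart* $U\times V$, with $U$ a cube and $V$ a ball, near whose closure

$$y=\Phi(u,w),\qquad \partial_u\Phi=H(x).$$

The chart is independent of $K$, and the derivatives of $\Phi$ are bounded uniformly in $K$.

### B.1 Rank conditions

**Lemma B.1** (Transversality)**.** *Let $K=\infty$ and let $(x,w)$ be regular. For $1\le k\le q$, write $\Phi^k=(\Phi_1,\dots,\Phi_k)$.*

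1. *The derivative $\partial_w\Phi$ is onto $\mathbb R^q$.*
2. *If $\dot w\ne0$ is tangent to $\mathcal W$ and $\partial_w\Phi^k\dot w=0$, then $\partial_u(\partial_w\Phi^k\dot w)$ is onto $\mathbb R^k$.*
3. *If $(x',w')\in\mathcal X\times\mathcal W$ differs from $(x,w)$ and $m(x',w')=m(x,w)$, then $H(x)-H(x')$ is onto $\mathbb R^q$.*

*Proof.* (1) A covector annihilating the derivative of $m$ gives a polynomial $P$ of degree at most $N\le2n-1$ with $P(0)=0$. It satisfies $P'(x_i)=0$ for all $i$ and $P(x_1)=\dots=P(x_n)$. Then $P-P(x_1)$ has $2n$ zeros with multiplicity, so $P=0$. Thus $m$ is a submersion, which is the claim.

For $\xi\in\mathbb R^k$, put $Q_x=\sum_j\xi_je_{j,x}$. This polynomial has degree at most $n+k-1$, and its top $k$ coefficients are the entries of $\xi$.

(2) Let $\dot x$ be the derivative of $x$ along $\dot w$ at fixed $u$, and let $J=\{i:\dot x_i\ne0\}$. The hypothesis and $\sum_i\dot w_i=0$ give

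$$\sum_i\dot w_iP(x_i)+\sum_{i\in J}w_i\dot x_iP'(x_i)=0\qquad(\deg P\le n+k).$$

If $|J|\le k+1$, Hermite interpolation prescribes all these values independently and forces $\dot w=0$. Hence $|J|\ge k+2$.

The mixed derivative in the claim consists of the first $k$ rows of $DH(x)[\dot x]$. If $\xi$ annihilates it, then the polynomial $Q_x$ has zero derivative along $\dot x$. Differentiating $Q_x(x_i)=0$ gives $Q_x'(x_i)=0$ for $i\in J$. So $Q_x$ has at least $n+k+2$ zeros with multiplicity, and $\xi=0$.

(3) The measures $\sum w_i\delta_{x_i}$ and $\sum w_i'\delta_{x_i'}$ differ, because a measure with $n$ atoms has unique ordered parameters. Their difference annihilates all polynomials of degree at most $N$, so it has at least $N+2$ atoms. If $\xi^\top H(x)=\xi^\top H(x')$, then $Q_x=Q_{x'}$ vanishes at all of them. Hence $\xi=0$. □

By part (1), the set $\Omega=\{m^\infty(x,w):(x,w)\text{ regular}\}$ is open. We shrink each chart so that $w\mapsto\Phi(u,w)$, completed by $n-1-q$ linear coordinates, is a uniformly bi-Lipschitz diffeomorphism near $\overline V$.

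### B.2 Nearby sheets

For $w\ne w'$ in $V$, write $v=|w-w'|$ and $Y(u)=\Phi(u,w)-\Phi(u,w')$. The norm $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant.

**Lemma B.2** (Distribution of the gap)**.** *Every regular point has a chart with the following property. Let $1\le k\le q$, and let $\omega$ be Lipschitz and supported in $U$. On $[-cv,cv]^k$, the image of $\omega\,du$ under $(Y_1,\dots,Y_k)$ has a density bounded by $C\|\omega\|_{\rm Lip}v^{-k}$. Its Lipschitz constant there is at most $C\|\omega\|_{\rm Lip}v^{-k-1}$.*

*Proof.* With $\dot w=(w-w')/v$, the normalized map is

$$\widetilde Y(u)=\frac{(Y_1,\dots,Y_k)(u)}v=\int_0^1\partial_w\Phi^k\big(u,w'+t(w-w')\big)\dot w\,dt.$$

These maps are uniformly bounded in $C^3$. By Lemma B.1(2) and compactness of the unit sphere, a small enough chart satisfies $|\widetilde Y|_\infty+\sigma_k(D\widetilde Y)\ge2c$ for some $c>0$. Here $\sigma_k$ is the $k$th singular value.

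Take a fixed smooth partition of unity on small balls. If a ball meets $\{|\widetilde Y|_\infty\le c\}$, then on that ball $\widetilde Y$ and some $n-k$ coordinates of $u$ form a diffeomorphism. Its inverse has uniform $C^2$ bounds. Change variables and integrate out those $n-k$ coordinates. The resulting density has Lipschitz norm at most $C\|\omega\|_{\rm Lip}$. The other balls contribute nothing on $[-c,c]^k$. Rescaling by $v$ proves the lemma. □

Fix a smaller concentric cube $U'$, and a Lipschitz cutoff $\chi\ge0$ supported in $U$ and equal to one on $U'$. For any half-widths $0<\ell_1\le\dots\le\ell_q$,

$$\int\chi\,\mathbf 1\{|Y_j|\le\ell_j\text{ for all }j\}\,du\le C\prod_{j=1}^q\frac{\ell_j}{v+\ell_j}.\tag{B.1}$$

To see this, apply the lemma with the largest $k$ such that $\ell_k\le cv$. If there is none, the bound is trivial.

For fixed $w\in\mathcal W_K$, at most $C(KR)^{n-1}$ other lattice points $w'$ have $v\le R$. Dyadic summation over $w'$ gives

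$$\sum_{0<v\le R}v^{-k}\le CK^{n-1}R^{n-1-k}\quad(0\le k\le n-2),\qquad \sum_{v>0}v^{1-n}\le CK^{n-1}\log K.\tag{B.2}$$

### B.3 Sheets with degenerate phases

A competing schedule may have nearly equal rates or very short phases. The next lemma covers these cases.

**Lemma B.3** (Uniform flatness)**.** *Let $x^*\in\mathcal X$ and $\delta>0$. There is a neighborhood of $x^*$ in $\mathcal X$ with the following property for large $K$. For all $x',x''$ in it and all $w\in\mathcal W$, the difference $(\Delta u,\Delta y)=m(x'',w)-m(x',w)$ satisfies*

$$|\Delta y-H^\infty(x^*)\Delta u|\le\delta|\Delta u|.$$

*Proof.* Let the neighborhood have a small radius $\epsilon$. Let $I_i$ be the interval with endpoints $x_i'$ and $x_i''$. Put $\sigma_i=1$ if $x_i''\ge x_i'$ and $\sigma_i=-1$ otherwise. With $\kappa=\sum_iw_i\sigma_i\mathbf 1_{I_i}$, the $j$th moment changes by $\int g_j'\kappa$.

Both endpoints of $I_i$ are nondecreasing in $i$. When $\sigma_i\ne\sigma_{i+1}$, we also have $\max I_i\le\min I_{i+1}$. For each such $i$, choose $c_i$ between these two values, taking $c_i=(x_i^*+x_{i+1}^*)/2$ if $x_i^*<x_{i+1}^*$. For a suitable sign, $Q(t)=\pm\prod(t-c_i)$ satisfies $Q\kappa\ge0$ and has degree at most $n-1$. By (A.3),

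$$\int|Q||\kappa|\le\int\frac{Q\kappa}{\rho_n}\le C|\Delta u|.$$

Set $\tilde x_i=c_i$ if $c_i$ is defined and $x_i^*=x_{i+1}^*$. Otherwise set $\tilde x_i=x_i^*$. Then $|\tilde x_i-x_i^*|\le\epsilon$.

Any $t$ in the support of $\kappa$ is within $\epsilon$ of some $x_l^*$. Take $l$ to be the last index with that value, so that $\tilde x_l=x_l^*$. The roots of $Q$ chosen as midpoints stay away from $t$. Its other roots occur among the $\tilde x_i$ with $i\ne l$. Hence $\prod_i|t-\tilde x_i|\le C\epsilon|Q(t)|$, and

$$|(\Delta y-H(\tilde x)\Delta u)_j|=\Big|\int e_{j,\tilde x}\,\kappa\Big|\le C\epsilon|\Delta u|.$$

Finally, $H(\tilde x)=H^\infty(x^*)+O(\epsilon+1/K)$. □

## C Covering above the Critical Scale

Let $\mathcal N_K(\theta)$ be the set of points in $\mathbb R^N$ whose $|\cdot|_K$-distance from $m(\mathcal X\times\mathcal W_K)$ exceeds $\theta K^{-s}$. Take $\ell$ from (A.2), and let $\phi_\ell$ be the uniform probability density on $B_\ell=\prod_j[-\ell_j,\ell_j]$. In a chart, define

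$$f(u,y)=K^{1-n}\sum_{w\in V\cap\mathcal W_K}\phi_\ell\big(y-\Phi(u,w)\big).$$

A point where $f>0$ lies outside $\mathcal N_K(\theta)$.

**Proposition C.1** (Covering)**.** *Let $\theta=\theta_K\to\infty$ with $\theta\le\log K$. Then $\|f\|_{L^2(U'\times\mathbb R^q)}=O(1)$ in each chart. Moreover, $\operatorname{vol}(\mathcal N_K(\theta)\cap\mathcal C)\to0$ for every compact $\mathcal C\subset\Omega$.*

*Proof.* **Step 1: smooth above the lattice spacing.** Put $\eta=\theta/K$ and $\ell_j'=\max(\ell_j,\eta)$. Define $\bar f$ like $f$, with $\ell'$ in place of $\ell$.

By the bi-Lipschitz coordinates in $w$, the set of $w$ near $\overline V$ with $\Phi(u,w)\in y+2B_{\ell'}$ has volume at most $C\operatorname{vol}B_{\ell'}$. Let $(u,y)$ lie in a small fixed neighborhood $O\subset U'\times\mathbb R^q$ of the limiting moment vector at the chart's center. Then the set of $w$ in the half-size ball with $\Phi(u,w)\in y+\frac12B_{\ell'}$ has volume at least $c\operatorname{vol}B_{\ell'}$.

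Rounding $w$ to $\mathcal W_K$ changes $\Phi$ by $O(1/K)=o(\eta)$. Comparing lattice points with their cells therefore gives

$$\bar f\le C\ \text{ on }U\times\mathbb R^q,\qquad \bar f\ge c\ \text{ on }O.\tag{C.1}$$

**Step 2: expand the variance.** Put $\psi=\phi_\ell-\phi_{\ell'}$ and $\Psi=\psi*\psi$. Since $\psi$ is even,

$$\iint\chi\,(f-\bar f)^2\,dy\,du=K^{2-2n}\sum_{w,w'}J_{w,w'},\qquad J_{w,w'}=\int\chi\,\Psi(Y)\,du.$$

We have $\Psi(0)\le C/\prod_j\ell_j$. By (A.2), the terms with $w=w'$ contribute at most $C\theta^{-q}$.

**Step 3: bound each remaining pair.** We claim that

$$|J_{w,w'}|\le C\,\frac\eta v\prod_j(v+\ell_j)^{-1}.\tag{C.2}$$

Let $c$ be the constant in Lemma B.2. Since $|\Psi|\le C(\phi_{2\ell}+\phi_{2\ell'})$, (B.1) gives $|J_{w,w'}|\le C\prod_j(v+\ell_j)^{-1}$. This proves the claim when $cv<2\eta$.

Suppose now that $cv\ge2\eta$. By (A.1), $\ell_j<\eta$ for $j<q$. Put $k=q$ if $\ell_q\le\eta$, and $k=q-1$ otherwise. Then

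$$\Psi(y)=\Psi_1(y_1,\dots,y_k)\,\Psi_2(y_q),$$

where the second factor is absent if $k=q$. The function $\Psi_1$ has integral zero, $L^1$ norm at most four, and support in $[-2\eta,2\eta]^k$. The function $\Psi_2$ is the triangular probability density on $[-2\ell_q,2\ell_q]$.

If $2\ell_q'\le cv$, apply Lemma B.2 to all $q$ coordinates with $\omega=\chi$. Since $\int\Psi_1=0$, we may subtract the value of the density at $y_1=\dots=y_k=0$. This gives $|J_{w,w'}|\le C\eta v^{-q-1}$.

If $2\ell_q'>cv$, then $k=q-1$ and $v\le C\ell_q$. The function $Y_q$ is $Cv$-Lipschitz, so $\omega=\chi\Psi_2(Y_q)$ has $\|\omega\|_{\rm Lip}\le C/\ell_q$. The same subtraction in the first $q-1$ coordinates gives $|J_{w,w'}|\le C\eta v^{-q}/\ell_q$. Both cases yield (C.2).

**Step 4: sum over pairs.** The terms with $w\ne w'$ contribute at most

$$C\eta K^{1-n}\max_w\sum_{w'\ne w}v^{-q}(v+\ell_q)^{-1}.$$

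If $q\le n-2$, this is $O(\eta\log K)$ by (B.2). If $(n,q)=(3,2)$, then $\ell_q=\theta K^{-1/2}$, and it is $O(K^{-1/2}\log K)$. If $(n,q)=(2,1)$, then $\ell_1=\eta$ and $f=\bar f$.

Thus $f-\bar f\to0$ in $L^2(U'\times\mathbb R^q)$. Since $\bar f$ has bounded integral, (C.1) gives the $L^2$ bound on $f$. It also gives $\operatorname{vol}(\{f=0\}\cap O)\to0$. Finitely many sets $O$ cover $\mathcal C$. □

## D Proofs of the Typical-Case Results

To show that a family containing $\alpha$ has $d$ corrections, it suffices to prove two statements.

- *Outer bound:* for each $M$, all velocities of norm at most $M$ are uniformly within $o_p(1)$ of $G+T_d$.
- *Inner bound:* for each fixed $z\in\mathbb R^d$, the point $G+\sum_jz_jA_j$ is within $o_p(1)$ of $\mathcal Z$.

Indeed, reusing $\alpha$ gives a bounded velocity, so nearest velocities to bounded points are bounded. A finite net makes the inner bound uniform over bounded $z$. Substituting $F=F_0+rZ$ in (2) then proves (3).

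The parameters $(x,w)$ of a random $n$-phase schedule lie in a fixed compact set of regular points with probability arbitrarily close to one. We work on such a set. Each $w$ has probability $O(K^{1-n})$. Given $w$, the coordinate $u$ has bounded density in each chart.

### D.1 Theorem 4.1(a)

All moments are bounded. For every $\beta\in\mathcal A_K$, the terms with $j>d$ in (A.4) are therefore $O(K^{-d}/|r|)=o(1)$. This proves the outer bound for both families.

The hypotheses imply $d-1<s$, so $d\le N$ by (A.1). Fix $z\in\mathbb R^d$. Define $\zeta\in\mathbb R^N$ by $\zeta_j=rK^{j-1}z_j$ for $j\le d$, and by zero otherwise. Then $\zeta\to0$. Choose $\theta\to\infty$ with $\theta\le\log K$ and $\theta K^{-s}=o(|r|)$.

Let $\xi$ be independent of $\alpha$ and uniform on $\{|\xi|_K\le\theta K^{-s}\}$. Restrict to one of finitely many small chart neighborhoods of $(x,w)$. After adding the last $q$ coordinates of $\xi$, the vector $m(\alpha)$ has density at most $C\mathbf 1_{U'}f$. Adding $\zeta$ and the other coordinates of $\xi$ does not increase the $L^2$ norm of this density.

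The resulting vector stays in a compact set $\mathcal C\subset\Omega$. The triangle inequality, Cauchy–Schwarz, and Proposition C.1 give, on the restricted event,

$$\Pr\{m(\alpha)+\zeta\in\mathcal N_K(2\theta)\}\le\Pr\{m(\alpha)+\zeta+\xi\in\mathcal N_K(\theta)\}\le C\operatorname{vol}(\mathcal N_K(\theta)\cap\mathcal C)^{1/2}\to0.$$

With probability tending to one, some $\beta\in\mathcal A_{K,n}$ thus satisfies $|m(\beta)-m(\alpha)-\zeta|_K=o(|r|)$. If $N<p$, the remaining moments contribute $O(K^{-N})=O(K^{-s})=o(|r|)$. Equation (A.4) gives the inner bound. □

### D.2 Theorem 4.1(b)

Fix $M$. By Lemma A.1, a schedule $(x',w')$ with velocity of norm at most $M$ satisfies

$$|m(x',w')-m(x,w)|_K\le\theta K^{-s},\qquad\theta=C_M|r|K^s\to0.$$

Call this a *collision*. It implies $|\Delta u|_\infty\le\ell_1/K$ and $|\Delta y_j|\le\ell_j$. We show that, outside an event of probability $O(\theta^q)$, every collision has

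$$w'=w,\qquad|x'-x|\le C|\Delta u|.\tag{D.1}$$

By compactness, it suffices to treat $(x,w)$ near a regular point $(x^0,w^0)$ and $(x',w')$ near an arbitrary point $(x^*,w^*)\in\mathcal X\times\mathcal W$.

**Case 1: the centers have different limiting moments.** Since $\ell_q\to0$, small neighborhoods contain no collisions for large $K$.

**Case 2: the centers coincide.** Work in a chart. If $w'=w$, the inverse function theorem gives (D.1). If $w'\ne w$, a collision implies $|Y_j(u)|\le2\ell_j$ for all $j$.

Condition on $w$ and sum (B.1) over $w'$. For $q\le n-2$, (B.2) bounds the sum by $CK^{n-1}\prod_j\ell_j=C\theta^q$. For $q=n-1$, the map $\Phi(u,\cdot)$ is bi-Lipschitz, so only $v\le C\ell_q$ contributes. The sum is then at most

$$C\Big(\prod_{j<q}\ell_j\Big)\sum_{0<v\le C\ell_q}v^{1-q}\le CK^{n-1}\prod_{j\le q}\ell_j=C\theta^q.$$

**Case 3: the centers differ but have equal limiting moments.** By Lemma B.1(3), $L=H^\infty(x^0)-H^\infty(x^*)$ is onto. Apply Lemma B.3 at both centers with $\delta=\sigma_q(L)/4$. For fixed $w,w'$, the two pieces of sheet lie on graphs

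$$y=H^\infty(x^0)u+E_0(u),\qquad y=H^\infty(x^*)u+E_*(u).$$

The maps $E_0,E_*$ are $\delta$-Lipschitz. Kirszbraun's theorem extends them to $\mathbb R^n$ with the same constant. A collision implies

$$Lu+E_0(u)-E_*(u)\in2B_\ell.$$

On each $q$-plane parallel to $(\ker L)^\perp$, the map on the left is injective with a uniformly Lipschitz inverse. Since $u$ is bounded, Fubini's theorem bounds the volume of such $u$ by $C\prod_j\ell_j$. Summing over $O(K^{n-1})$ choices of $w'$ gives $C\theta^q$.

**Conclusion.** Under (D.1), every moment changes by at most $C|\Delta u|=O(K^{n-1}|r|)$. The terms with $j>n$ in (A.4) are then $O(1/K)$, which proves the outer bound. For the inner bound, keep $w$ and move $u$ by $(rK^{j-1}z_j)_{j\le n}$. This shift tends to zero, so it stays in the chart. Its velocity is $G+\sum_{j\le n}z_jA_j+o(1)$. □

If $w'=w$ is imposed, no sum over $w'$ is needed, and the argument requires only $\ell_q\to0$. Frozen lengths therefore give $n$ corrections whenever $|r|K^{N-1}\to0$.

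### D.3 Corollary 4.1

For $d<N$, apply Theorem 4.1(a) with $r=K^{1/2-d}$. For $d=N$, take $r$ in the window (4). The hypotheses hold by (A.1).

Now let $N<d\le p$, so that $s\le N$. Pass to a subsequence on which $|r|K^N$ either tends to zero or stays above some $c_0>0$. In the first case, Theorem 4.1(b) gives only $n$ corrections. In the second, (A.4) places every bounded velocity within $C/c_0+o(1)$ of $G+T_N$. For a large fixed $M$, the point $G+MA_{N+1}\in G+T_d$ then stays away from $\mathcal Z$.

Finally, $N=p$ means $p-n\le q_n$, which is equivalent to $\binom{p-n}2<n-1$. □

### D.4 Theorem 4.2

**Step 1: obtain a bounded density.** The map $h\mapsto m(\alpha)$ converges locally in $C^1$ to $h\mapsto(\int_0^1h^j/j)_{j\le N}$. The derivative of this limit is $\dot h\mapsto(\int_0^1h^{j-1}\dot h)_{j\le N}$. It is onto at a nonconstant affine $h$, because $\dot h$ can be any polynomial of degree at most $N-1$. Its minors are polynomials in the coefficients of $h$, so it is onto almost everywhere.

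For nonconstant $h$, apply $n$-point Gaussian quadrature to the distribution of $h$ on $[0,1]$. It has positive weights and distinct nodes in $(a,b)$, and it is exact through degree $2n-1\ge N$. The limiting moment vector therefore lies in $\Omega$.

Choose a compact set of coefficients, of probability at least $1-\delta/2$, on which the coefficient density is bounded and the limiting derivative is onto. Cover it by finitely many submersion charts. On this event, $m(\alpha)$ lies in a fixed compact subset of $\Omega$, and its density is bounded uniformly for large $K$.

**Step 2: prove the lower bound.** Fix a small $\theta$ and cover $\mathcal X$ by $O(\ell_1^{-n})$ cubes of side $\ell_1$. For fixed $w$, the points within $|\cdot|_K$-distance $\theta K^{-s}$ of one cube's image have volume at most $C\ell_1^n\prod_j\ell_j$. Summing over the cubes and over $w$, the complement of $\mathcal N_K(\theta)$ has volume at most $C\theta^q$. By Lemma A.1, the part of the event in Step 1 where $\mathcal E_n(\alpha)\le c\theta K^{-s}$ has probability $O(\theta^q)$.

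**Step 3: prove the upper bound.** Let $\theta\to\infty$ with $\theta\le\log K$. By Proposition C.1, the part of that event where $m(\alpha)\in\mathcal N_K(\theta)$ has probability tending to zero. Elsewhere on the event, Lemma A.1 gives $\mathcal E_n(\alpha)\le C\theta K^{-s}$, since any moments beyond $N$ contribute $O(K^{-N})=O(K^{-s})$. As $\theta$ may diverge arbitrarily slowly, $K^s\mathcal E_n(\alpha)$ is bounded in probability. □

## E Proof of the Worst-Case Rate

The integer $\nu$ is even, and $n\le\nu\le\min\{n+1,\,2n-2\}$. In particular, $\nu\le p$.

### E.1 Upper bound

**Step 1: match $\nu$ moments with few repeated rates.** Choose $g_*$ with $g_*'=t^\nu/\rho_\nu$. Let $\beta\in\mathcal A_K$ maximize $\sum_kg_*(\beta_k)$ subject to $\mu_j(\beta)=\mu_j(\alpha)$ for $j\le\nu$.

At each repeated interior rate, parameterize two copies as $x\pm\sqrt y$ with $y\ge0$. The objective and constraints extend analytically across $y=0$. The active inequality constraints involve distinct coordinates. The Fritz John conditions therefore give a nonzero combination $g$ of $g_1,\dots,g_\nu,g_*$ such that:

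- $g'=0$ at each interior rate;
- $g''\le0$ at each repeated interior rate;
- $g'(a)\le0$ if $a$ is used, and $g'(b)\ge0$ if $b$ is used.

Write $g'=Q/\rho_\nu$, where $Q\ne0$ and $\deg Q\le\nu$. Then $\beta$ has at most $\nu+2$ distinct rates.

Suppose that $n+1$ of them, $x_0<\dots<x_n$, are repeated. Then $Q=R\prod_{i=1}^{n-1}(t-x_i)$ with $\deg R\le\nu-n+1\le n-1$. The sign conditions give $(-1)^{n-i}R(x_i)\ge0$ for $0\le i\le n$. Every term of the divided difference

$$\sum_{i=0}^n\frac{R(x_i)}{\prod_{l\ne i}(x_i-x_l)}=0$$

is thus nonnegative. This forces $R=0$, a contradiction. So at most $n$ rates are repeated, and at most $\nu+2$ steps are unrepeated.

**Step 2: merge rates.** While more than $n$ rates remain, one of them consists only of originally unrepeated steps. Its multiplicity is at most $\nu+2$. Choose $\nu$ rates $x_1<\dots<x_\nu$ that include it, with multiplicities $k_i$, and move them according to

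$$k_i\dot x_i=-\frac{\rho_{\nu-1}(x_i)}{\prod_{l\ne i}(x_i-x_l)}.$$

The derivative of $K\mu_j$ is minus the divided difference of $\rho_{\nu-1}g_j'$ at these rates. It vanishes for $j<\nu$ by (A.3), and it is bounded for $j=\nu$.

Each rate moves monotonically. Since $\nu$ is even, $x_1$ increases and $x_\nu$ decreases, so the schedule stays in the box. The rate of bounded multiplicity has speed at least $c$. Two rates of the schedule must therefore meet within time $C$, and we merge them.

After at most $\nu+2$ merges, the schedule lies in $\mathcal A_{K,n}$. It has $\Delta\mu_j=0$ for $j<\nu$, $\Delta\mu_\nu=O(1/K)$, and $\Delta\mu_j=O(1)$ for $j>\nu$. Lemma A.1 gives $\mathcal E_n(\alpha)\le CK^{-\nu}$.

### E.2 Lower bound

Let $\alpha$ be the schedule in Theorem 4.3, and let $\beta$ have at most $\nu$ distinct rates. On $(a,b)$, define

$$\kappa(t)=\#\{k:\beta_k\le t\}-\#\{k:\alpha_k\le t\},\qquad\text{so that}\qquad K\Delta\mu_j=-\int_a^bg_j'\kappa.$$

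The integer-valued function $\kappa$ decreases only at the $\nu-1$ interior steps of $\alpha$, and by at most one at each. A change from positive to negative uses two of these steps. There are thus at most $\nu/2-1$ such changes, and at most $\nu-1$ sign changes in all. Hence some polynomial $Q$ of degree at most $\nu-1$, with leading coefficient $\pm1$ and all roots in $[a,b]$, satisfies $Q\kappa\ge0$.

The schedule $\alpha$ has $\nu+1$ equally spaced rates. One of them is at distance at least $(b-a)/(2\nu)$ from every rate of $\beta$. On an interval of that length adjacent to this rate, $|\kappa|\ge1$. By (A.3),

$$c\le\int_a^b\frac{Q\kappa}{\rho_\nu}\le CK\max_{j\le\nu}|\Delta\mu_j|.$$

Therefore $|\Delta\mu|_K\ge cK^{-\nu}$, and Lemma A.1 completes the proof. □
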